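# A barrier-free interior-point method and lower bounds for cones lying between two circular cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimization over $N$ circular cones takes $O(\sqrt N\log\frac1\epsilon)$ full Nesterov-Todd steps, whatever the dimensions of the cones. We study how far this bound extends. Call a cone $\kappa$-circular if, about each interior ray and in a suitable inner product, it lies between the circular cones of angles $\theta$ and $\frac\pi2-\theta$, where $\sin^2\theta=1/\kappa$. We show that a bound on $\kappa$ is necessary for a full step of Nesterov-Todd type, with an update of order $1/\sqrt N$, to be feasible at every point for all data. Conversely, given a centered start and an oracle for these inner products and for separation, we solve problems over $N$ such cones in $O(\kappa^2\log\kappa\cdot\sqrt N\log\frac1\epsilon)$ iterations. This does not follow from the theory of self-concordance: for every fixed $\kappa>2$ there are $\kappa$-circular cones whose optimal barrier parameter grows linearly with the dimension. Finally, for $\kappa\ge3$, small $\epsilon$ and large dimension, every deterministic method needs $\Omega(\kappa\log\frac1\epsilon)$ oracle calls in the worst case.

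**Keywords:** Circular cone optimization, Interior-point methods, Lower bounds, Self-concordant barriers

**2010 Mathematics Subject Classification:** 90C51, 90C25, 90C60

## 1. Introduction

We consider the conic optimization problem

$$\min\{c^Tx:\ Ax=b,\ x\in\mathcal K\},\qquad (P)$$

where $A$ has full row rank and $\mathcal K=K_1\times\cdots\times K_N$. Each factor is a proper cone (closed, convex, pointed and solid) of dimension at least two. The dual problem is

$$\max\{b^Ty:\ A^Ty+s=c,\ s\in\mathcal K^*\}.\qquad (D)$$

For $H\succ0$, the circular cone with axis $u\neq0$ and angle $\theta$, in the inner product defined by $H$, is

$$\mathcal Q_\theta(u,H):=\{z:\ z^THu\ge\cos(\theta)\|u\|_H\|z\|_H\}.$$

If every factor has this form, then (P) is a circular cone optimization (CCO) problem.

Alzalg [1] showed that a change of inner product makes a circular cone symmetric. Kheirfam [8] used this fact to solve CCO by full Nesterov-Todd (NT) steps [14], extending the method of Roos et al. [18]. His algorithm reduces the barrier parameter by the fraction $1/\sqrt{3N}$ at each step, and so needs $O(\sqrt N\log\frac1\epsilon)$ iterations regardless of dimensions and angles. Wang et al. [20] gave a refined analysis of full NT-steps on symmetric cones.

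For a cone with a self-concordant barrier of parameter $\nu$, Nesterov and Nemirovskii [13] obtained the bound $O(\sqrt\nu\log\frac1\epsilon)$. Primal-dual versions appear in [5, 10], and Papp and Varga [15] gave full-step versions. Schurr et al. [19] allowed small errors in the derivatives of the barrier. Inner and outer approximations by balls go back to Karmarkar [7], and Chua [4] and Renegar and Sondjaja [17] used approximations by circular cones. In all these works the approximations come from a barrier, which also drives the analysis.

Some methods avoid self-concordance. The rescaled perceptron of Belloni et al. [2] has a bound that grows with the dimension. Mehrotra and Sun [9] treated smooth constraints whose Hessians vary by a bounded factor. Bubeck et al. [3] solved $\ell_p$ regression in fewer iterations than symmetric barriers can guarantee.

We propose the following class as the natural range of the bound in [8].

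**Definition 1.** Let $\kappa\ge2$ and $\theta=\arcsin(1/\sqrt\kappa)$. A proper cone $K$ is *$\kappa$-circular at* $u\in\operatorname{int}K$ if, for some $H\succ0$,

$$\mathcal Q_\theta(u,H)\subseteq K\subseteq\mathcal Q_{\frac\pi2-\theta}(u,H).\tag{1}$$

It is *$\kappa$-circular* if this holds at every interior point.

The $2$-circular cones are exactly the circular cones. The definition requires no smoothness of $K$, and no relation between the matrices $H$ at different points. We prove four results.

- The bound $O(\sqrt N\log\frac1\epsilon)$ extends to products of $\kappa$-circular cones at the cost of a factor $O(\kappa^2\log\kappa)$. We assume a centered start and an oracle for (1) and for separation (Theorem 1).
- If $K$ is not $\kappa$-circular, then at some point of $K^N$ a full step of NT type can be feasible for all data only if its update is below $\sqrt{8/((\kappa-1)N)}$. This holds for every scaling (Theorem 2).
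- In the oracle model the square root cannot be extended from $N$ to $\kappa$. Deterministic methods need a number of calls at least linear in $\kappa$ (Theorem 3).
- No function of $\kappa$ bounds the barrier parameter, even for $\kappa$ close to $2$ (Theorem 4).

To our knowledge, Theorem 1 is the first dimension-free iteration bound derived from the inclusions (1) alone. We do not close the gap between $\kappa$ and $\kappa^2\log\kappa$. Arithmetic is exact throughout, and we have not optimized the constants.

Section 2 develops the geometry of $\kappa$-circular cones. The algorithm is described in Section 3 and analyzed in Section 4. Section 5 gives its complexity, and Section 6 contains the lower bounds.

We write $\|z\|_H=\sqrt{z^THz}$, and $x_j$ for the block of $x$ belonging to $K_j$. For vectors, $z\succeq z'$ means that $z-z'$ lies in the relevant primal or dual cone. For matrices, $\succeq$ is the semidefinite order.

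## 2. Geometric properties of $\kappa$-circular cones

In this section $K$ is a single proper cone. We call a triple $(u,v,H)$ with $H\succ0$ *certified* if

$$v^Tz\ge\|z\|_H\quad(z\in K),\qquad u^Tw\ge\|w\|_{H^{-1}}\quad(w\in K^*).\tag{2}$$

Equivalently, $K^*$ contains the unit $H^{-1}$-ball about $v$, and $K$ contains the unit $H$-ball about $u$. A triple remains certified when an element of $K$ is added to $u$, or an element of $K^*$ is added to $v$.

Normalize $H$ in (1) by $u^THu=\kappa$. The inner cone is then generated by the unit ball about $u$, and the outer cone is $\{z:z^THu\ge\|z\|_H\}$. Thus (1) says precisely that $(u,Hu,H)$ is certified.

In particular, a cone with a logarithmically homogeneous self-concordant barrier $F$ of parameter $\nu$ is $\nu$-circular. One takes $H=\nabla^2F(u)$ and uses the primal and dual Dikin ellipsoids [13].

The algorithm accesses $K$ only through a *$\kappa$-oracle*, which answers a query $u$ as follows.

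- If $u\in\operatorname{int}K$, it returns some $H$ satisfying (1) and $u^THu=\kappa$.
- Otherwise it returns a nonzero $w\in K^*$ with $w^Tu\le0$.

Our first lemma is the change of inner product used in [1, 8].

**Lemma 1.** *Let $\ell$ be a linear form with $\ell(u)=1$, and let $|\cdot|$ be a Euclidean norm on $\ker\ell$. Suppose that, with $k$ ranging over $\ker\ell$,*

$$\{\alpha u+k:\ |k|\le\alpha\}\subseteq K\subseteq\{\alpha u+k:\ |k|\le(\kappa-1)\alpha\}.$$

*Then (1) holds for a matrix $H$ with $Hu=\kappa\ell$.*

*Proof.* Define $\|\alpha u+k\|_H^2=\kappa\big(\alpha^2+|k|^2/(\kappa-1)\big)$. The angles of the two cones then have tangents $1/\sqrt{\kappa-1}=\tan\theta$ and $\sqrt{\kappa-1}=\cot\theta$. □

**Lemma 2.** *If $(u,v,H)$ is certified, then $K$ is $(1+2u^Tv)$-circular at $u$.*

*Proof.* Put $\ell=v/u^Tv$ and $|k|=2\min_\alpha\|k+\alpha u\|_H$. If $z=\alpha u+k\in K$, then $|k|\le2\|z\|_H\le2(u^Tv)\alpha$.

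If $|k|\le1$, choose $\alpha$ so that $e=2k+\alpha u$ has $\|e\|_H\le1$. Then $u\pm e\in K$, and applying $\ell$ gives $|\alpha|\le1$. Hence $2(u+k)=(u+e)+(1-\alpha)u\in K$. Now apply Lemma 1. □

The next property takes over the role of the barrier. It allows unrelated oracle answers to be averaged without loss.

**Lemma 3.** *Let $(u,v,H)$ and $(u',v',H')$ be certified, and let $0\le t\le1$. Then the following triple is certified:*

$$\Big((1-t)u+tu',\ \ (1-t)v+tv',\ \ H^{\frac12}\big(H^{-\frac12}H'H^{-\frac12}\big)^tH^{\frac12}\Big).\tag{3}$$

*Proof.* Choose coordinates in which $H=I$ and $H'=\operatorname{diag}(\lambda_i)$. The matrix in (3) becomes $H_t=\operatorname{diag}(\lambda_i^t)$. For $z\in K$, Hölder's inequality and the arithmetic-geometric mean inequality give

$$\|z\|_{H_t}\le\|z\|_H^{1-t}\|z\|_{H'}^t\le(1-t)v^Tz+tv'^Tz.$$

The second inequality in (2) follows in the same way, with $1/\lambda_i$ in place of $\lambda_i$. □

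The examples in Section 6 come from the following family.

**Lemma 4.** *Let $f:R^d\to R$ be differentiable and satisfy*

$$\tfrac12\|e\|^2\le f(z+e)-f(z)-\nabla f(z)^Te\le\tfrac L2\|e\|^2\qquad(z,e\in R^d).$$

*Then $K_f:=\operatorname{cl}\{(\alpha;t;z):\alpha>0,\ t\ge\alpha f(z/\alpha)\}$ is $(1+\sqrt L)$-circular. It has a $(1+\sqrt L)$-oracle whose answer at $(\alpha;t;z)$ depends on $f$ only through $f(z/\alpha)$ and $\nabla f(z/\alpha)$, and does not depend on $f$ if $\alpha\le0$.*

*Proof.* By scaling, it suffices to treat interior points $u=(1;t_0;z_0)$. Put $D=t_0-f(z_0)>0$, and use the linear coordinates

$$\alpha,\qquad\omega=\frac{t-\alpha f(z_0)-\nabla f(z_0)^T(z-\alpha z_0)}D,\qquad e=\frac{z-\alpha z_0}{\sqrt{2D}}.$$

In these coordinates $u=(1;1;0)$ and

$$\{\alpha,\omega\ge0,\ \alpha\omega\ge L\|e\|^2\}\subseteq K_f\subseteq\{\alpha,\omega\ge0,\ \alpha\omega\ge\|e\|^2\}.$$

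Apply Lemma 1 with $\ell=(\alpha+\omega)/2$ and the squared norm $(\alpha-\omega)^2/4+L\|e\|^2$.

A query with $\alpha\le0$ is separated by $w=(1;0;0)$. Any other non-interior query is separated by the tangent plane of $f$ at $z/\alpha$. □

## 3. A feasible barrier-free algorithm

From now until the end of Section 5, each $K_j$ is given by a $\kappa$-oracle.

### 3.1. A substitute for the central path

The algorithm stores a parameter $\mu>0$ and a certified triple $(u_j,v_j,H_j)$ for each cone. It keeps the *targets* $u$ and $\mu v$ close to the primal and dual affine spaces, and keeps each $u_j^Tv_j$ close to $4\kappa$.

A *centered start* consists of a feasible $(x^0,y^0,s^0)$, a number $\mu^0>0$ and matrices $H_j$ such that

$$(x_j^0,\ s_j^0/\mu^0,\ H_j)\ \text{ is certified},\qquad(x_j^0)^Ts_j^0=4\kappa\mu^0\qquad(1\le j\le N).$$

For example, this holds if $s_j^0=4\mu^0H_jx_j^0$, where $H_j$ is an oracle answer at $x_j^0$. Every point on the central path of a CCO problem is of this kind.

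### 3.2. Projections and the proximity measure

Distances are measured by block diagonal matrices $U$ and $V$. To *refresh* them means to set

$$U_j:=H_j^{-1}+u_ju_j^T,\qquad V_j:=H_j+v_jv_j^T.\tag{4}$$

They are held fixed while the targets move.

To *project* means to compute the minimizer $x$ of $\|u-x\|_{U^{-1}}$ subject to $Ax=b$, and the minimizer $(y,s)$ of $\|v-s/\mu\|_{V^{-1}}$ subject to $A^Ty+s=c$. This takes one linear solve with $AUA^T$ and one with $AV^{-1}A^T$. Put

$$g:=U^{-1}(u-x),\qquad h:=V^{-1}(v-s/\mu),\qquad r_j:=\frac{u_j^Tv_j}\kappa-4.$$

The optimality conditions place $g$ in the row space of $A$ and $h$ in its null space. Hence

$$\sum_jg_j^Th_j=0.\tag{5}$$

The proximity measure $\delta\ge0$ is defined by

$$\delta^2:=\sum_j\delta_j^2,\qquad\delta_j^2:=\|g_j\|_{U_j}^2+\|h_j\|_{V_j}^2+r_j^2.$$

Let $\tau=10^{-3}$. We call the state of the algorithm *regular* if all triples are certified, $\delta\le\tau$, and for every $j$,

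$$U_j^{-1}\preceq V_j,\qquad\|z\|_{V_j}\le2v_j^Tz\ \ (z\in K_j),\qquad\|w\|_{U_j}\le2u_j^Tw\ \ (w\in K_j^*).\tag{6}$$

By (2), conditions (6) hold immediately after a refresh, even with $\sqrt2$ in place of $2$. In a regular state we have $3\kappa\le u_j^Tv_j\le5\kappa$. Moreover, (6) and the Cauchy-Schwarz inequality give, for every vector $e$,

$$2\|e\|_{U_j^{-1}}u_j\pm e\in K_j,\qquad2\|e\|_{V_j^{-1}}v_j\pm e\in K_j^*.\tag{7}$$

### 3.3. The search direction

The direction is computed separately in each block, so we omit the index $j$. The gradient of $\delta^2/2$ with respect to $(u,v)$ is

$$p:=g+\frac r\kappa v,\qquad q:=h+\frac r\kappa u.$$

Put $S:=p^Tu+q^Tv$. Let $\sigma$ be the largest positive root of

$$2\lambda^2-S\lambda+\kappa p^Tq,\tag{8}$$

and let $\sigma=0$ if there is no positive root. Define

$$\gamma:=\max\big\{\sigma,\ \|p\|_U-2p^Tu,\ \|q\|_V-2q^Tv\big\}.\tag{9}$$

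**Lemma 5.** *In a regular state, at most one oracle call yields a certified triple $(u',v',H')$ with*

$$v^Tu'\le18\kappa,\qquad u^Tv'\le18\kappa,\qquad p^T(u-u')+q^T(v-v')\ge\frac\gamma2.\tag{10}$$

*Proof.* If $\gamma=0$, return the current triple.

Suppose that $\gamma=\|p\|_U-2p^Tu>0$, and put $e=-Up/\|p\|_U$. By (7), $u\pm e/2\in K$. Therefore $(2u+e/2,v,H)$ is certified, and $v^T(2u+e/2)\le3u^Tv\le15\kappa$. The last relation in (10) holds with equality. The case $\gamma=\|q\|_V-2q^Tv>0$ is symmetric.

It remains to treat $\gamma=\sigma>0$. The roots of (8) sum to $S/2$, so $S\le4\sigma$. By (9), both $p^Tu$ and $q^Tv$ are at least $-\sigma/2$. Hence both are at most $9\sigma/2$. Query the oracle at

$$\hat u:=\frac\kappa\sigma q+\frac19u.$$

If it returns a matrix $\hat H$, put $w=\hat H\hat u$, so that $w^T\hat u=\kappa$. Otherwise let $w$ be the separating vector. In both cases $0\ne w\in K^*$ and

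$$q^Tw=\frac\sigma\kappa\Big(w^T\hat u-\frac19w^Tu\Big).\tag{11}$$

If $\hat u$ is interior and $w^Tu\le18\kappa$, return $(\hat u,w,\hat H)$. We have $v^T\hat u\le(\frac92+\frac59)\kappa$, and (11) gives $q^Tw\le\sigma$. Since $\sigma$ is a root of (8),

$$S-p^T\hat u-q^Tw\ge\Big(S-\frac{\kappa p^Tq}\sigma\Big)-\frac\sigma2-\sigma=\frac\sigma2.$$

In the remaining cases $w^T\hat u\le w^Tu/18$. Rescale $w$ so that $w^Tu=9\kappa$. Then (11) gives $q^Tw\le-\sigma/2$, and $(u,v+w,H)$ satisfies (10). □

### 3.4. The algorithm

An *inner step* replaces each triple by the combination (3) with the triple of Lemma 5, using the weight

$$t_j:=\frac{\gamma_j}{10^4\kappa^2},$$

and then projects. This is a step of Frank-Wolfe type [6]. No line search is performed.

---

**Algorithm:** *Primal-dual method for $\kappa$-circular cones*

**Input:** an accuracy $\epsilon>0$, a centered start, and $\beta=\tau/(2\sqrt N)$.

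1. Set $(x,y,s,\mu):=(x^0,y^0,s^0,\mu^0)$, $u:=x^0$ and $v:=s^0/\mu^0$.
2. If $5\kappa N\mu\le\epsilon$, return $(x,y,s)$.
3. Refresh $U$ and $V$, set $\mu:=(1-\beta)\mu$, and project.
4. While $\delta>\tau/(40\kappa)$, take an inner step.
5. Go to Step 2.

---

## 4. Analysis of the algorithm

We first show that regular states give feasible iterates. We then bound the length of the inner loop and the effect of Step 3.

### 4.1. Feasibility of the iterates

**Lemma 6.** *In a regular state, $(x,y,s)$ is strictly feasible, $x\succeq u/2$, and $x^Ts\le5\kappa N\mu$.*

*Proof.* By (7),

$$(1-2\tau)u\preceq x\preceq(1+2\tau)u,\qquad(1-2\tau)v\preceq s/\mu\preceq(1+2\tau)v.$$

The targets are interior points, so $x$ and $s$ are interior as well. Also $x^Ts\le(1+2\tau)^2(4+\tau)\kappa N\mu\le5\kappa N\mu$. □

### 4.2. Local linear convergence

An individual cone may have $\gamma_j=0$ although $\delta_j>0$. The orthogonality relation (5) prevents this from happening in all cones at once. Put $\Gamma:=(\sum_j\gamma_j^2)^{1/2}$.

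**Lemma 7.** *In a regular state, $\delta\le60\Gamma$.*

*Proof.* Consider one block. By (9),

$$\|p\|_U+\|q\|_V\le2\gamma+2S,\tag{12}$$

and so $S\ge-\gamma$. The polynomial (8) is nonnegative on $[\gamma,\infty)$. Evaluating it at $\lambda=\max\{\gamma,S/4\}$ gives

$$\kappa p^Tq\ge\frac{S^2}8-2\Big(\lambda-\frac S4\Big)^2\ge\frac{S^2}8-\frac{25}8\gamma^2.$$

Using $u^Tv\ge3\kappa$ and $rS\le S^2/10+5r^2/2$, we obtain

$$\kappa g^Th=\kappa p^Tq-rS+r^2\frac{u^Tv}\kappa\ge\frac{S^2}{40}+\frac{r^2}2-\frac{25}8\gamma^2.$$

Summation over the blocks and (5) yield

$$\sum_j(S_j^2+20r_j^2)\le125\Gamma^2.\tag{13}$$

By (6), $\|v_j\|_{U_j}$ and $\|u_j\|_{V_j}$ are at most $10\kappa$. Hence (12) implies

$$\delta_j\le2\gamma_j+2|S_j|+21|r_j|\le2\gamma_j+\sqrt{26.05\,(S_j^2+20r_j^2)}.$$

By (13), $\delta\le(2+\sqrt{26.05\cdot125})\Gamma\le60\Gamma$. □

**Lemma 8.** *Let $\delta^+$ be the proximity after an inner step from a regular state with $\delta>0$. Then the new triples are certified, and*

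$$\delta^+\le\Big(1-\frac1{(12000\kappa)^2}\Big)\delta,\qquad t_j\le240(\delta-\delta^+)\quad(1\le j\le N).$$

*Proof.* In block $j$, put $d_u=u'-u$ and $d_v=v'-v$. From (6) and (10),

$$\|d_u\|_{U^{-1}}\le\|d_u\|_V\le46\kappa,\qquad\|d_v\|_{V^{-1}}\le\|d_v\|_U\le46\kappa.\tag{14}$$

Also $\|p\|_U+\|q\|_V\le\|g\|_U+\|h\|_V+20|r|\le21\tau$. Thus (10) and (14) give $\gamma\le2\cdot46\kappa\cdot21\tau\le2\kappa$. It follows that $t\le2\cdot10^{-4}/\kappa$, so Lemma 3 applies.

The new value of $r$ is $r^+=r+ta_1+t^2a_2$, where

$$a_1=\frac{v^Td_u+u^Td_v}\kappa,\qquad a_2=\frac{d_u^Td_v}\kappa.$$

By (10) and (14), $|a_1|\le30$ and $|a_2|\le2116\kappa$. In particular $|r^+-r|\le31t$.

We bound $\delta^+$ by keeping the old $x$ and $s$, since projecting again can only decrease the distances. As $\kappa\ge2$, the contribution of the block is then at most

$$\begin{aligned}
&\delta_j^2+2t(p^Td_u+q^Td_v)+t^2\big(4232\kappa^2+4232\kappa\tau+961\big)\\
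&\qquad\le\delta_j^2-t\gamma+5000\kappa^2t^2=\delta_j^2-\frac{\gamma^2}{2\cdot10^4\kappa^2}.
\end{aligned}$$

Summing over the blocks and using Lemma 7, we get

$$\delta-\delta^+\ge\frac{\delta^2-(\delta^+)^2}{2\delta}\ge\frac{\Gamma^2}{4\cdot10^4\kappa^2\delta}\ge\frac\Gamma{240\cdot10^4\kappa^2}.$$

The two claims follow from $\Gamma\ge\delta/60$ and $\Gamma\ge\gamma_j$. □

**Lemma 9.** *Suppose that Step 4 begins with certified triples, refreshed matrices and $\delta\le\tau$. Then all its states are regular, and it ends within $\lceil(12000\kappa)^2\log(40\kappa)\rceil$ inner steps.*

*Proof.* Let $\bar u,\bar v$ be the targets at the refresh. The initial state is regular. Suppose that every step so far was taken from a regular state. By Lemma 8, $\delta\le\tau$ still holds, and the weights used in any one block sum to at most $240\tau=0.24$.

It follows from (3) that $u\succeq0.76\,\bar u$ and $v\succeq0.76\,\bar v$. At the refresh, (6) held with the constant $\sqrt2$. Since $\sqrt2/0.76<2$, it holds in the current state. This proves regularity by induction, and Lemma 8 gives the number of steps. □

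### 4.3. The effect of an update

**Lemma 10.** *In a regular state, refreshing and projecting multiplies $\delta$ by at most $10\kappa$. If $\mu$ is also replaced by $(1\pm\beta)\mu$, the new proximity is at most*

$$\frac{10\kappa\delta+\beta\sqrt N}{1-\beta}.$$

*Proof.* Consider one block and a vector $e$. Put $a=\|e\|_{U^{-1}}$, using the old $U$. By (7) and (2),

$$\|e\|_H\le\tfrac12\big(\|2au+e\|_H+\|2au-e\|_H\big)\le2a\,u^Tv\le10\kappa a.$$

The refreshed matrix satisfies $U^{-1}\preceq H$. The same argument applies to $V$, and the numbers $r_j$ do not change. This proves the first claim.

For the second claim, write

$$v-\frac s{(1\pm\beta)\mu}=\frac{(v-s/\mu)\pm\beta v}{1\pm\beta}.$$

By (4), $v_jv_j^T\preceq V_j$, so $\|v\|_{V^{-1}}\le\sqrt N$. The triangle inequality completes the proof. □

## 5. Complexity of the algorithm

**Theorem 1.** *Let each $K_j$ be given by a $\kappa$-oracle, let a centered start be given, and let $0<\epsilon\le(x^0)^Ts^0$. The algorithm returns a strictly feasible $(x,y,s)$ with $x^Ts\le\epsilon$ after at most*

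$$\Big\lceil2000\sqrt N\log\frac{5(x^0)^Ts^0}{4\epsilon}\Big\rceil$$

*updates of $\mu$. Each update is followed by $O(\kappa^2\log\kappa)$ inner steps, during which $AUA^T$ and $AV^{-1}A^T$ are fixed. Each inner step uses two projections and at most one oracle call per cone.*

*Proof.* Initially $\delta=0$. Whenever Step 3 is entered from a regular state with $\delta\le\tau/(40\kappa)$, Lemma 10 bounds the new proximity by $(\tau/4+\tau/2)/(1-\beta)\le\tau$. Lemma 9 then shows that Step 4 restores the former condition within the stated number of steps.

By Lemma 6, all iterates are strictly feasible and the final gap is at most $\epsilon$. The number of updates follows from $(1-\beta)^k\le e^{-\beta k}$ and $(x^0)^Ts^0=4\kappa N\mu^0$. □

For bounded problems, the usual auxiliary path [13] removes the need for a centered start.

**Corollary 1.** *Let each $K_j$ be given by a $\kappa$-oracle, and let a strictly feasible point $x^0$ of (P) be given. Suppose that $z\preceq Rx^0$ for every feasible $z$. Let $D$ be the difference between the largest and smallest feasible objective values, and let $0<\epsilon\le D$. Then a feasible pair with gap at most $\epsilon$ can be found in*

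$$O\Big(\kappa^2\log\kappa\cdot\sqrt N\log\frac{\kappa NRD}\epsilon\Big)$$

*inner steps.*

*Proof.* Query each $x_j^0$ and put $c'_j=4H_jx_j^0$. This gives a centered start for the objective $c'$ with $\mu=1$. Run Steps 3 and 4 repeatedly for $c'$, with the factor $1+\beta$ in place of $1-\beta$.

After each refresh, and before $\mu$ is changed, projection gives $\delta\le\tau/4$. At that moment consider the seminorm

$$\pi(a):=\min_y\|a-A^Ty\|_{V^{-1}}=\max\{a^Te:\ Ae=0,\ \|e\|_V\le1\}.$$

For any $e$ in this maximum, (4) and (2) give $u\pm e\in\mathcal K$. By Lemma 6, both $x\pm e/2$ are feasible. Hence $\pi(c)\le D$ and $\pi(c')\le4\kappa NR$. Also $\pi(c)>0$, because $D>0$.

Thus $\pi(c')\le\tau\mu/4$ after $O(\sqrt N\log(\kappa NR))$ updates. When this first occurs, replace $c'$ by $c$ and set $\mu=2\pi(c)/\tau$. The dual distance changes from $\pi(v-c'/\mu_{\rm old})$ to $\pi(v-c/\mu)$, so it increases by at most $\tau/4+\tau/2$. Therefore $\delta\le\tau$. The original algorithm can now be resumed at Step 4, with $\mu\le2D/\tau$. □

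## 6. Lower bounds

### 6.1. Necessity of the circular inclusions

At a central point, the full NT-step of [8] that follows an update by the fraction $\beta$ solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad W\Delta x+\Delta s=-\beta s,\tag{15}$$

where $W\succ0$ and $Wx=s$. The Newton step for any logarithmically homogeneous barrier $F$ has the same form, with $W=\mu\nabla^2F(x)$. Whatever $A$ is, every interior point $x$ is central for suitable $b$ and $c$. The next theorem covers every choice of $W$, whether or not it comes from a barrier.

**Theorem 2.** *Let $K$ be a proper cone of dimension at least two, $u\in\operatorname{int}K$, and $x=(u;\ldots;u)\in K^N$. Let $W\succ0$, $s=Wx\in(K^*)^N$ and $0<\beta<1$. Suppose that, for every $A$, the solution of (15) satisfies $x+\Delta x\in K^N$ and $s+\Delta s\in(K^*)^N$. Then $K$ is $\big(1+\frac8{N\beta^2}\big)$-circular at $u$.*

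*Proof.* Let $P$ be the $W$-orthogonal projector onto the null space of $A$. Then $\Delta x=-\beta Px$ and $W^{-1}\Delta s=-\beta(I-P)x$. As $A$ varies, each of $Px$ and $(I-P)x$ covers the $W$-sphere with diameter $[0,x]$.

Put $\varrho=\beta\|x\|_W/2$. By convexity, both $K^N$ and $W^{-1}(K^*)^N$ contain the $W$-ball of radius $\varrho$ about $(1-\beta/2)x$. Adding $\beta x/2$ shows that they contain the ball of the same radius about $x$.

Thus, with $H=W/\varrho^2$ and $v=Hx$, the triple $(x,v,H)$ is certified for $K^N$, and $x^Tv=4/\beta^2$. Apply (2) to vectors supported on block $j$. Since $(H^{-1})_{jj}\succeq(H_{jj})^{-1}$, the triple $(u,v_j,H_{jj})$ is certified for $K$. Some $j$ has $u^Tv_j\le4/(N\beta^2)$, and Lemma 2 finishes the proof. □

Consequently, if such steps with $\beta\ge a/\sqrt N$ are available at all interior points, then $K$ is $(1+8/a^2)$-circular. Theorem 1 shows that this necessary condition for a single step already yields an iteration bound of the same order as in [8]. Theorem 2 makes no assertion about steps of other forms.

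### 6.2. Oracle complexity

A barrier of parameter $\nu$ supplies a $\nu$-oracle, and it leads to a bound proportional to $\sqrt\nu$. The oracle alone does not permit such a bound. The proof combines Lemma 4 with the resisting oracle of Nemirovski and Yudin [11] and Nesterov's tridiagonal quadratic [12, Section 2.1.4].

**Theorem 3.** *Let $\kappa>2$. Consider a deterministic algorithm that accesses the cone only through at most $k$ calls to a $\kappa$-oracle. There is an instance with $N=1$, dimension $2k+5$, a centered start and a valid oracle on which its output $x$ is either infeasible or satisfies*

$$c^Tx-\operatorname{opt}(P)\ge\frac4{\kappa^4}\Big(1-\frac2\kappa\Big)^{2k+4}(x^0)^Ts^0.$$

*Hence guaranteeing the error $\epsilon\,(x^0)^Ts^0$ in all dimensions requires $k\ge\frac{\kappa-2}4\log\frac4{\kappa^4\epsilon}-2$.*

*Proof.* Put $\rho=1-2/\kappa$, $\zeta=\rho/(1-\rho)^2=\kappa(\kappa-2)/4$ and $m=k+2$. Let $T$ be the $m\times m$ tridiagonal matrix with diagonal $(2,\ldots,2,2-\rho)$ and off-diagonal entries $-1$. Then $0\preceq T\preceq4I$.

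Let $O$ have orthonormal columns $o_1,\ldots,o_m\in R^{2k+3}$. The first column is fixed, and the others are chosen below. Define

$$M=I+\zeta OTO^T,\qquad f(z)=\tfrac12z^TMz.$$

Since $I\preceq M\preceq(\kappa-1)^2I$, Lemma 4 provides a $\kappa$-oracle for $K_f$. Its answer at $(\alpha;t;z)$ depends on $M$ only through $Mz$. Consider the problem

$$\min\{t-\zeta o_1^Tz:\ \alpha=1,\ (\alpha;t;z)\in K_f\}.$$

The vector $z^*=\sum_i\rho^io_i$ satisfies $Mz^*=\zeta o_1$. Therefore every feasible point has objective error at least $\frac12\|z-z^*\|^2$.

Take

$$x^0=(1;\zeta^2;0),\qquad y^0=-\zeta^2,\qquad s^0=(\zeta^2;1;-\zeta o_1),\qquad\mu^0=\frac{\zeta^2}{2\kappa}.$$

The oracle answer $H$ at $x^0$ is independent of $M$, and $Hx^0=\frac\kappa2(1;\zeta^{-2};0)$. The vector

$$s^0/\mu^0-Hx^0=\kappa\big(\tfrac32;\ \tfrac32\zeta^{-2};\ -2o_1/\zeta\big)$$

belongs to $K_f^*$, because on $K_f$ we have $\frac32(\alpha+t/\zeta^2)\ge3\sqrt{\alpha t}/\zeta\ge2\|z\|/\zeta$. So this is a centered start, and its gap is $2\zeta^2\le\kappa^4/8$.

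We may assume that exactly $k$ queries are made. Let $z^1,\ldots,z^k$ be their last components, and let $z^{k+1}$ be that of the output. On receiving $z^i$, choose $o_{i+1}$ orthogonal to $o_1,\ldots,o_i,z^1,\ldots,z^i$. The dimension permits this for all $i\le k+1$.

Since $T$ is tridiagonal, $Mz^i$ is determined by $z^i$ and $o_1,\ldots,o_{i+1}$. All answers are therefore consistent with the final matrix $M$. Finally, $o_m^Tz^{k+1}=0$, so a feasible output has error at least $\frac12\rho^{2m}$. The last assertion follows from $\log(1/\rho)\le2/(\kappa-2)$. □

### 6.3. Nearly circular cones with no good barrier

Ellipsoidal inclusions are a standard source of lower bounds on the barrier parameter; see [3] and Pirau and Hildebrand [16]. We now show that the inclusions (1) can be almost perfect while that parameter is of the order of the dimension. Averaging over random coordinates is an idea from [3]. The squared distance to an orthant is a classical obstruction to smooth approximation, going back to Wells [21].

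We use the following facts [12, Sections 4.1 and 4.2]. A $\nu$-self-concordant barrier $F$ for a closed convex set $C$ tends to infinity at the boundary and satisfies

$$|D^3F[e,e,e]|\le2\big(D^2F[e,e]\big)^{3/2},\qquad\nabla F(a)^T(a'-a)\le\nu\quad(a\in\operatorname{int}C,\ a'\in C).\tag{16}$$

Its Hessian is positive definite if $C$ contains no line. These properties pass to affine sections that meet the interior.

**Theorem 4.** *Let $0<\eta\le1$, and let $z_+$ denote the componentwise positive part of $z$. The cone*

$$K=\big\{(\alpha;t;z)\in R^{d+2}:\ \alpha,t\ge0,\ \ 2\alpha t\ge\|z\|^2+\eta\|z_+\|^2\big\}$$

*is $(2+\eta/2)$-circular, but every self-concordant barrier for $K$ has parameter $\nu\ge3\cdot10^{-6}\eta^4d$.*

*Proof.* We have $K=K_f$ with $f(z)=\frac12(\|z\|^2+\eta\|z_+\|^2)$. Lemma 4 with $L=1+\eta$ gives the first claim.

Let $F(t,z)$ be the restriction of a barrier to $\alpha=1$, and put

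$$\Psi(z)=\min_{t>f(z)}\{t+F(t,z)\}.$$

By (16), $\partial_tF\ge-\nu/(t-f(z))$, so the minimum is attained. The minimizer $t(z)$ is unique, and it is $C^2$ by the implicit function theorem. At this minimizer $\nabla F=(-1;\nabla\Psi(z))$.

Apply (16) with $a=(t(z);z)$ and $a'=(f(z+e);z+e)$. Since $t(z)>f(z)$ and $L\le2$, we get $(\nabla\Psi(z)-\nabla f(z))^Te-\|e\|^2\le\nu$ for all $e$. Thus

$$\|\nabla\Psi(z)-\nabla f(z)\|^2\le4\nu.\tag{17}$$

Fix all coordinates of $z$ except one, denoted by $\xi$. Let $\psi(\xi)$ be the restriction of $\Psi$, and let $\chi(\xi)=(t(z);z)$. Differentiating $\partial_tF(\chi)=-1$ shows that $\chi'$ is orthogonal to the $t$-axis with respect to $D^2F$. Since $\chi''$ is parallel to that axis,

$$\psi''=D^2F[\chi',\chi']>0,\qquad\psi'''=D^3F[\chi',\chi',\chi'].$$

By (16), the function $(\psi'')^{-1/2}$ is $1$-Lipschitz.

Put $\xi_0=\eta/20$. We claim that

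$$|\psi'(\xi)-\xi-\eta\xi_+|>\frac{\eta\xi_0}8\quad\text{for some }\xi\in\{-\xi_0,0,\xi_0\}.\tag{18}$$

Otherwise, by the mean value theorem, $\psi''\le1+\eta/4$ at some point of $(-\xi_0,0)$, and $\psi''\ge1+3\eta/4$ at some point of $(0,\xi_0)$. This gives the contradiction

$$\frac\eta{10}=2\xi_0\ge\Big(1+\frac\eta4\Big)^{-1/2}-\Big(1+\frac{3\eta}4\Big)^{-1/2}\ge\frac\eta4\Big(\frac74\Big)^{-3/2}>\frac\eta{10}.$$

Now average (17) over $z\in\{-\xi_0,0,\xi_0\}^d$. By (18), each coordinate contributes at least $\frac13(\eta^2/160)^2$. Hence $\nu\ge\eta^4d/307200$. □

For a single cone of this family and fixed $\eta$, the general bound $O(\sqrt\nu\log\frac1\epsilon)$ is therefore of order at least $\sqrt d\log\frac1\epsilon$, whichever self-concordant barrier is chosen. Theorem 1, with the explicit oracle of Lemma 4, gives $O(\log\frac1\epsilon)$ iterations from a centered start.
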